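# One Agent Can Map an Asynchronous Peer-to-Peer Learning Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-to-peer learning of personalized models, the communication graph records who resembles whom, and each agent is shown only its own neighbors. We ask whether the rest of the graph stays hidden. For the private asynchronous algorithm of Bellet, Guerraoui, Taziki and Tommasi, we prove that a single agent can recover every connected network up to relabeling, including its normalized weights. A malicious agent needs a run whose length does not depend on the privacy noise, and an honest agent succeeds in the limit. The cause is asynchrony: with synchronous updates, $2^{\Omega(n^2)}$ networks can produce identical views. We also deduce that one site of a Gibbs sampler determines any connected attractive Gaussian graphical model.

## 1 Introduction

Personalized learning lets users with little data borrow strength from similar users. Bellet et al. (2018) achieve this without a server. Agents sit on a weighted similarity graph, wake up at random times, combine their neighbors' models with a noisy local gradient, and broadcast the result. For a fixed graph, the noise makes these broadcasts differentially private with respect to each record.

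The graph itself is sensitive, since its weights come from user profiles or from the data. Its only protection is the architecture: no agent sees beyond its neighborhood or knows when the others wake up. Bellet et al. count such restricted visibility among the security benefits of decentralization. We therefore ask: *how much of the network can be deduced from the evolution of one agent's model?*

One might expect the answer to be a few spectral invariants, as for a random walk watched at one vertex. We show that the answer is the whole network. We make three contributions.

1. Every network has a short wake-up schedule whose effect at the observer can be imitated, at the same pace, only by a network containing it. No assumption is made on symmetries or on genericity of the weights.
2. Without seeing or controlling the other clocks, one agent can turn this into a reconstruction. For a malicious agent, time $\exp(O(n^3\log n))$ always suffices. Time $n^{O(r^3)}$ suffices if the normalized weights are distinct and all agents are within $r$ hops. Neither bound depends on the data or the noise level.
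3. Reconstruction can be impossible with synchronous updates. With bounded messages, it can require time exponential in the distance.

These results describe what the protocol reveals in principle. The time bounds are large, we do not claim they are optimal, and our decoder is an exhaustive search.

Section 2 gives the setting and treats the noise-free dynamics. Section 3 treats the private algorithm. Section 4 reviews related work and Section 5 gives examples. Proofs are in the supplementary material.

## 2 Peer-to-Peer Learning Seen from One Agent

### 2.1 Problem Setting

There are $n\ge2$ agents on a connected graph with symmetric weights $W_{ij}\ge0$, $W_{ii}=0$, and degrees $D_{ii}=\sum_jW_{ij}$. Agent $i$ has a confidence $c_i\in(0,1]$, a model $\Theta_i\in\mathbb R^p$, and a local gradient $g_i(\theta)+2\lambda_i\theta$ with $\lambda_i\ge0$.

We assume only that $\|g_i(\theta)\|_\infty\le L_0$. This covers Lipschitz losses, clipped gradients, and the model propagation of Vanhaesebrouck et al. (2017).

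Agents wake up according to independent rate-one Poisson clocks. On waking, agent $i$ computes and instantly broadcasts
$$
\Theta_i\leftarrow(1-\alpha_i)\Theta_i+\alpha_i\Big(\sum_j\frac{W_{ij}}{D_{ii}}\Theta_j-\mu c_i\big(g_i(\Theta_i)+2\lambda_i\Theta_i+\eta_i\big)\Big).\tag{1}
$$
Here $\mu>0$ and $\alpha_i=1/(1+\mu c_iL_i^{loc})$, where $L_i^{loc}\ge2\lambda_i$ is the local smoothness parameter. The coordinates of $\eta_i$ are fresh Laplace variables of scale $s_i(t)$.

### 2.2 The Network Matrix

Write (1) as
$$
\Theta_i\leftarrow\sum_jA_{ij}\Theta_j+e_i,\qquad e_i=-\alpha_i\mu c_i\,(g_i(\Theta_i)+\eta_i),\tag{2}
$$
where $A_{ii}=1-\alpha_i(1+2\mu c_i\lambda_i)$ and $A_{ij}=\alpha_iW_{ij}/D_{ii}$ for $j\ne i$. The matrix $A$ is nonnegative with row sums at most one. Our target is
$$
B_{ij}=\sqrt{A_{ij}A_{ji}}.
$$
Its off-diagonal support is the graph. With $h_i=\sqrt{D_{ii}/\alpha_i}$, we have $B=\operatorname{diag}(h)A\operatorname{diag}(h)^{-1}$ and $Bh\le h$.

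**Remark 1.** Suppose $\kappa=2\mu c_i\lambda_i$ is common to all agents, and hence known to each. Then $B$ gives $\alpha_i=(1-B_{ii})/(1+\kappa)$, and so the matrix $(W_{ij}/\sqrt{D_{ii}D_{jj}})$. The Perron vector of this matrix is $(\sqrt{D_{ii}})$. Thus $B$ determines $W$ up to a global factor, on which (1) does not depend.

From now on, a *network* is a symmetric nonnegative matrix with connected support, spectral radius at most one, and a distinguished agent $o$. Isomorphisms preserve $o$ and all entries. We let $\operatorname{dist}(B,B')$ be the largest entrywise difference, minimized over relabelings fixing $o$. It is infinite if the sizes differ.

A *piece* of $B$ is its restriction to a connected set of agents containing $o$. The *$k$-profile* of $B$ is the set of isomorphism types of its pieces with at most $k$ agents.

### 2.3 Noise-Free Dynamics

A *schedule* $\omega=(\omega_1,\dots,\omega_\ell)$ is a list of words whose letters are agents other than $o$. It is *simple* if each word has at most one letter.

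Starting from $x=0$, apply the updates $x_i\leftarrow(Bx)_i$ in the order $o,\omega_1,o,\dots,\omega_\ell,o$. Add $\xi_a$ to $x_o$ at its $a$-th update. The $\ell+1$ resulting values of $x_o$ form a vector $R_B(\omega)\xi$. This defines the *response matrix* $R_B(\omega)$, which is unchanged if $A$ is used in place of $B$.

**Proposition 1 (Fingerprint schedule).** *Let $F$ be a piece of $B$ with at most $k$ agents. There is a simple schedule $w$ of length at most $k^3$ with the following property. If a network $B'$ satisfies $B'_{oo}=B_{oo}$ and $R_{B'}(w')=R_B(w)$ for some simple schedule $w'$, then $F$ is isomorphic to a piece of $B'$.*

The difficulty is to recognize that two updates were made by the same unseen agent. Positivity solves this. Suppose a positive value sits on one neighbor $v$ of the observer, with zeros elsewhere. As other agents update, the value spreads, and the weighted sum read by the observer cannot fall. A fall therefore proves that $v$ has updated.

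Once the updates of $v$ are recognized, the observer can read and overwrite the value of $v$. It can then repeat the argument from $v$.

## 3 Reconstruction from the Private Algorithm

### 3.1 Adversary Model

The adversary is agent $o$, and all other agents follow (1) throughout the run. An *honest* agent $o$ also follows (1). A *malicious* one chooses its own wake-up times and its own perturbations $\eta_o$.

Our procedures use only the wake-up times, perturbations and models of $o$. They use one coordinate, so they apply in every dimension $p$. Our impossibility results also let $o$ inspect each message it receives.

### 3.2 Reconstruction Guarantees

Call a class of networks *$k$-determined* if any two members with the same $k$-profile are isomorphic.

**Theorem 1 (Malicious agent).** *Let $2\le k\le N$, and let $\mathfrak B$ be a compact $k$-determined class of networks with at most $N$ agents. Let $\zeta,\delta\in(0,1)$ and $K<\infty$. A malicious agent has a strategy of duration at most*
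$$
N^{Ck^3}\log(2/\delta),
$$
*where $C$ is an absolute constant, with the following guarantee. Suppose $B\in\mathfrak B$ and that $\mu L_0$, all $\mu s_i(t)$ and $\|\Theta(0)\|_\infty$ are at most $K$. Then, with probability at least $1-\delta$, its output $\widehat B\in\mathfrak B$ satisfies $\operatorname{dist}(\widehat B,B)\le\zeta$.*

The parameters $K$ and $\zeta$ affect only the size of the perturbations and the tolerance of the decoder. Reducing the privacy budget does not slow the attack.

**Corollary 1.** *Fix $b>0$ and consider networks with at most $N$ agents whose nonzero off-diagonal entries are at least $b$. Taking $\zeta<b$, Theorem 1 recovers the graph exactly and $B$ within $\zeta$:*

*(i) in time $\exp(O(N^3\log N))\log(2/\delta)$ for all such networks;*

*(ii) in time $N^{O(r^3)}\log(2/\delta)$ if every agent is within $r$ hops of $o$ and the entries of $B$ on distinct edges differ by at least $b$.*

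The second bound is polynomial for constant radius and quasi-polynomial for logarithmic radius.

An honest agent can wait until its own clock and noise happen to carry out the attack.

**Theorem 2 (Honest agent).** *Suppose all $\lambda_i>0$, the noise scales are bounded, and $o$ uses a constant positive scale. From one infinite run, an honest agent can form estimates $\widehat B_1,\widehat B_2,\dots$ such that, almost surely, $\operatorname{dist}(\widehat B_l,B)\to0$ and the estimated graph is eventually correct. It needs no bound on the number of agents or on their parameters.*

An infinite run at constant noise has no finite privacy budget, so Theorem 2 is an identifiability statement.

### 3.3 Limits of Reconstruction

**Proposition 2 (Synchronous updates).** *Let $n=4m+2$. There are at least $2^{m^2}/(4m)!$ non-isomorphic networks, with linear losses, that give $o$ the same view when all agents apply (1) simultaneously. This holds for every behavior of $o$ and every noise level.*

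The next result shows that large messages are essential to a time bound that is independent of the noise. Let $\mathcal N_o$ be the set of neighbors of $o$.

**Proposition 3 (Bounded messages).** *Consider two asynchronous instances on the same agents with $p=1$, $g_i=0$ and $\Theta(0)=0$, in which honest perturbations $e_i$ are Laplace with scale $\sigma>0$. Suppose $A$ and $A'$ have row sums at most $\rho<1$, and have the same rows within distance $r\ge1$ of $o$. If the broadcasts of $o$ are bounded by $U$, then its views up to time $T$ have total variation distance at most*
$$
|\mathcal N_o|\,T\rho^r\max\{U/\sigma,\ 1/(1-\rho)\}.
$$
*For an honest agent, the bound holds with $U=0$.*

## 4 Related Work

**Privacy in decentralized learning.** Network differential privacy bounds what an agent learns about distant *data* on a known graph (Cyffers et al., 2022; Bellet et al., 2025; Koskela and Kulkarni, 2025). The data reconstruction attacks of El Mrini et al. (2024) also use a known gossip matrix. Feng et al. (2025) infer topology empirically from the participants' trained models. Pasquini et al. (2023) show that a malicious agent can overwrite a neighbor's state. We apply this idea recursively to agents that are neither visible nor labeled.

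**Network identification.** The input–output map of a time-invariant linear system does not in general determine its internal graph (Gonçalves and Warnick, 2008). Positive results use many observed agents or prior structural knowledge; see Tyloo (2026) for recent work with hidden agents. Burgarth and Maruyama (2009) recover couplings on a known graph by advancing from a gateway through vertices with a single unexplored neighbor. Our peeling argument is in this spirit. Asynchrony lets us drop both the known graph and the gateway condition.

**Local observation of random processes.** Benjamini and Lovász (2002) asked what a local view of a random process reveals about a graph. The return times of a random walk give spectral information but do not determine the graph (Benjamini et al., 2006). One site of the noisy voter model distinguishes almost all pairs of graphs (Benjamini et al., 2022). Bresler et al. (2018) learn graphical models from Glauber dynamics with every site observed. We know of no earlier single-site theorem covering all connected weighted graphs. Marking an anonymous vertex in order to recognize it later is a classical idea in graph exploration (Bender et al., 1998).

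## 5 Examples

We consider the two tasks of Bellet et al. (2018) and one application outside learning. We ran no experiments, and the runs they report are far shorter than our bounds.

### 5.1 Linear Classification

In this task $c_i\lambda_i$ is constant, so Remark 1 applies. The weights are $W_{ij}=\exp((\cos\phi_{ij}-1)/\gamma)$, where $\phi_{ij}$ is the angle between two target models and $\gamma$ is a fixed bandwidth. Reconstruction therefore reveals these cosines on all edges, up to one additive constant.

### 5.2 Recommendation

Here the graph is a nearest-neighbor graph of the ratings. Suppose changing one rating changes the isomorphism type of the network. In a long enough run, Theorem 1 distinguishes the two datasets with probability $1-\delta$, whatever noise is added to the gradients. This does not contradict the original privacy guarantee, which holds the graph fixed. It shows that the graph needs its own protection, even from distant agents.

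### 5.3 Gaussian Fields

Let $B$ be a network with zero diagonal and spectral radius below one. The Gibbs sampler for $\mathcal N(0,(I-B)^{-1})$ replaces $x_i$ by $(Bx)_i+\mathcal N(0,1)$ at rate-one Poisson times. Up to scaling the coordinates, this covers every connected attractive Gaussian graphical model.

**Corollary 2.** *The law of the stationary trajectory $(x_o(t))_{t\ge0}$ determines $B$ up to isomorphism.*

## 6 Conclusion

Asynchronous updates expose the structure of a learning network to each of its members, and gradient noise does not prevent this. Proposition 3 suggests bounding messages as a defense. It remains open whether a malicious agent can reconstruct every network in polynomial time.

---

# SUPPLEMENTARY MATERIAL

Section A proves Proposition 1. Section B proves the reconstruction results. Section C proves the impossibility results.

## A Proof of Proposition 1

Matrices in this section are symmetric and nonnegative with spectral radius at most one, but need not be connected. Taking Perron vectors on the components gives $h>0$ with $Bh\le h$. In particular, $B_{ii}<1$ whenever $i$ has a neighbor.

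### A.1 Sessions

A *session rooted at $j$* is a sequence of words, called *rounds*, over the agents other than $j$. It is run from an initial state on those agents.

During round $a$, the value $x_j$ is held at an *input* $u_a$ and the listed agents update in order. The *output* is $y_a=(Bx)_j$ at the end of the round. The *field* is $f=\sum_{i\ne j}B_{ji}x_i$, which equals $y_a-B_{jj}u_a$ at that moment.

Let $S\ni j$ be a set of agents common to $B$ and $B'$. Two sessions with equally many rounds *agree on $S$* if their outputs coincide for all inputs and all initial states supported on $S\setminus\{j\}$.

The *pulse in round $a$* is the run with initial state zero, $u_a=1$ and all other inputs zero. We write $\mathbf 1_v$ for the indicator vector of $v$.

**Lemma 1.** *Consider a session rooted at $j$.*

*(a) Under the pulse in round $a$, all coordinates are nondecreasing during that round. The field at its end is at least $\sum_iB_{ji}^2$, summed over the distinct agents updated in the round. It is zero if no neighbor of $j$ is updated.*

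*(b) Let $v$ be a neighbor of $j$. Suppose that at some moment the state off $j$ is $c\mathbf 1_v$ with $c>0$, and that afterwards neighbors of $j$ update only when $x_j=0$. Then all coordinates off $j$ are nondecreasing until the next update of $v$. That update strictly decreases $x_v$.*

*Proof.* In (b), the inequalities $x_i\le\sum_{i'\ne j}B_{ii'}x_{i'}$ hold initially for all $i\notin\{j,v\}$. An update of such an $i$ therefore does not decrease $x_i$, and by nonnegativity it preserves all these inequalities.

The bound $x\le(c/h_v)h$ off $j$ is also preserved. The next value of $x_v$ is thus at most $(c/h_v)(h_v-B_{vj}h_j)<c$.

In (a), the same argument with $j$ as the source gives monotonicity. Each updated agent has $x_i\ge B_{ij}$. If no neighbor of $j$ updates, the state off $j$ stays zero. ∎

### A.2 Moving the Root

Fix a neighbor $v$ of $j$. A round is *silent* if none of its letters is a neighbor of $j$. It is *active* if exactly one letter, counted with multiplicity, is a neighbor of $j$, and that letter is $v$.

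Suppose every round is silent or active, and $m\ge1$ rounds are active. The *derived session* is rooted at $v$, in the matrix with $j$ deleted. Its round $0$ consists of the letters before the first $v$. For $1\le l<m$, its round $l$ consists of the letters between the $l$-th and $(l+1)$-th occurrences of $v$. Later letters are discarded.

**Lemma 2.** *Let $j,v\in S$. Suppose $B_{ji}=B'_{ji}$ for all $i\in S$, and $\beta=B_{jv}>0$. Suppose two sessions rooted at $j$ agree on $S$, every round of the first is silent or active, and at least one is active.*

*Then, after deleting some updates that never change the state, each round of the second session has the same type as in the first. The derived sessions agree on $S\setminus\{j\}$.*

*Proof.* The two fields coincide initially and after every round. By Lemma 1(a), a round that is silent in the first session is silent in the second.

We treat the active rounds in order. Let $a$ be the next one. If it is the first, start from $\mathbf 1_v$ with zero inputs. Otherwise, use the pulse in the previous active round, which by induction is active in both sessions. In both sessions, the hypotheses of Lemma 1(b) then hold from some moment on, and $v$ is not updated between that moment and round $a$.

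In the first session, the field strictly decreases over round $a$. Hence it decreases in the second. By Lemma 1(b), round $a$ of the second session contains $v$.

Now use the pulse in round $a$. The field at the end of the round is $\beta^2$ in the first session, and hence in the second. By Lemma 1(a), no other neighbor of $j$ is updated in this round, and $x_v=\beta$ after each update of $v$.

Suppose $v$ is repeated in the round. Then $B'_{vv}=0$ and no neighbor of $v$ is updated between the repetitions, since otherwise $x_v$ would exceed $\beta$. The repetitions therefore change nothing, for any input and initial state, and we delete them. Round $a$ is now active in both sessions.

It remains to compare the derived sessions. Fix an initial state for them, supported on $S\setminus\{j,v\}$, and inputs $\tilde u_0,\dots,\tilde u_{m-1}$. Put $\tilde u_m=0$. Run the original sessions from that state, extended by $x_v=\tilde u_0$, with input zero in silent rounds. In the $l$-th active round, choose the input $u^{(l)}$ so that $x_v$ becomes $\tilde u_l$ in the first session. This is possible because $\beta>0$.

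Over an active round, the field changes by $\beta$ times the change in $x_v$. So $x_v$ takes the same values in the second session. No agent other than $v$ reads a nonzero $x_j$, so these runs contain the runs of the derived sessions. In both, the output of derived round $l-1$ is $\tilde u_l-\beta u^{(l)}$. ∎

### A.3 Visiting One Agent

Let $o=v_0,v_1,\dots,v_d=v$ be an induced path of $B$. Define
$$
P(v)=(v_1\cdots v_d)(v_1\cdots v_{d-1})\cdots(v_1v_2)(v_1),
$$
viewed as a session rooted at $o$ with one letter per round. The letter $v_i$ occurs $d-i+1$ times. For $1\le i<d$, the letters $v_i$ and $v_{i+1}$ alternate, beginning and ending with $v_i$.

**Lemma 3.** *Let $S\supseteq\{v_0,\dots,v_{d-1}\}$. Suppose $B=B'$ on $S\times S$, except possibly at $(v,v)$. Suppose $P(v)$ agrees on $S$ with a session $w'$ of $B'$ having at most one letter per round. Then $B'$ has an agent $v'\notin\{v_0,\dots,v_{d-1}\}$ such that*
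$$
(B'-I)_{v'i}=(B-I)_{vi}\qquad\text{for all }i\in S.\tag{3}
$$
*After renaming $v'$ as $v$, the word $w'$ is a rearrangement of $P(v)$. It preserves the positions of $v_1$ and the relative order of $v_i$ and $v_{i+1}$ for $1\le i<d$.*

*Proof.* Apply Lemma 2 with roots $v_0,v_1,\dots,v_{d-2}$ in turn, each time moving the root to the next agent on the path. Its hypotheses hold at each step because the path is induced and consecutive letters alternate.

We find at least $d-i+1$ occurrences of $v_i$ in $w'$ for each $1\le i<d$, interlaced as in $P(v)$. These fill all but one of the $d(d+1)/2$ available positions.

We are left with two sessions rooted at $j=v_{d-1}$ that agree on the remaining agents of $S$. The first has the single letter $v$. The pulse in its round gives field $\beta^2$, where $\beta=B_{jv}>0$. So the same round of the second session contains a neighbor $v'$ of $j$.

This letter fills the last position of $w'$. Hence no letter was deleted or discarded, and $v'$ is the only letter of the last session. The pulse then gives $B'_{jv'}=\beta$.

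For $i\le d-2$, the letter $v'$ occurs in the session rooted at $v_i$, where the only letter adjacent to the root is $v_{i+1}$. Thus $B'_{v'v_i}=0=B_{vv_i}$. This proves (3) on $\{v_0,\dots,v_{d-1}\}$.

For any other $i\in S$, run the last sessions from $\mathbf 1_i$ with zero inputs. The fields change by $\beta(B-I)_{vi}$ and $\beta(B'-I)_{v'i}$, which must be equal. ∎

### A.4 Completing the Proof

Take a breadth-first tree of $F$ rooted at $o$. Its paths from the root are induced. Let $w$ be the concatenation of $P(v)P(v)$ over all $v\ne o$ in $F$, in breadth-first order. Its length is at most $k^3$.

A schedule is a session rooted at $o$, whose inputs satisfy $u_1=\xi_1$ and $u_{a+1}=y_a+\xi_{a+1}$. Thus $R=(I-E)^{-1}$, where $E$ is the strictly lower triangular map from inputs to shifted outputs. So $R_B(w)=R_{B'}(w')$ means that the outputs from the zero state coincide for all inputs.

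We show by induction that, after each pair $P(v)P(v)$, the set $S$ consisting of $o$ and the visited agents can be identified with a set of agents of $B'$ so that:

1. $B=B'$ on $S\times S$;
2. for all inputs, the two states coincide and vanish outside $S$;
3. every state on $S\setminus\{o\}$ is reached by some inputs.

This holds initially with $S=\{o\}$. Properties 2 and 3 imply that the next block agrees on $S$ with the corresponding part of $w'$, so Lemma 3 applies.

**First copy of $P(v)$.** Here $v\notin S$, so the right side of (3) is nonnegative. If $v'\in S$, taking $i=v'$ would make the left side negative. Hence $v'$ is new. We identify it with $v$ and add it to $S$. By (3) and symmetry, the matrices agree on $S\times S$ except possibly at $(v,v)$.

That entry plays no role yet, since $v$ updates once, starting from zero. The two words differ only by exchanging updates of non-adjacent agents, which commute. The updates of $v_1$ read the same inputs. So property 2 persists.

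For property 3, the block leaves coordinates off the path unchanged. The input at the start of the $g$-th parenthesis enters the final value of $v_{d-g+1}$ with a positive coefficient, and does not affect deeper agents on the path. By triangularity, the final values on the path can be chosen freely.

**Second copy of $P(v)$.** Now $v\in S$, and the right side of (3) is negative at $i=v$. This forces $v'=v$ and $B'_{vv}=B_{vv}$, which gives property 1. Properties 2 and 3 follow as before.

At the end, property 1 identifies $F$ with a piece of $B'$. ∎

## B Proofs of the Reconstruction Results

### B.1 Isolating Simple Schedules

Put $\ell=k^3$. Add isolated dummy agents so that there are exactly $N$ agents besides $o$. At least one of them is a dummy, and dummy letters act as empty words.

Suppose consecutive wake-ups of $o$ are separated by times $\tau_1/N,\dots,\tau_\ell/N$. Then the intervening words are independent, with $\operatorname{Poi}(\tau_a)$ lengths and uniform letters. Let $\nu^B_{\tau,\xi}$ be the law of $R_B(\omega)\xi$.

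**Lemma 4.** *There are finite sets $\mathcal T\subset[0,1]^\ell$ and $\Xi\subset\mathbb R^{\ell+1}$, and a number $\chi>0$, depending only on $N$ and $k$, with $|\mathcal T|,|\Xi|,1/\chi\le N^{O(\ell)}$, such that the following holds. If networks $B,B'$ with at most $N$ agents satisfy*
$$
\big|\nu^B_{\tau,\xi}(\{z\})-\nu^{B'}_{\tau,\xi}(\{z\})\big|\le\chi\quad\text{for all }\tau\in\mathcal T,\ \xi\in\Xi,\ z\in\mathbb R^{\ell+1},\tag{4}
$$
*then they have the same $k$-profile.*

*Proof.* Markov's polynomial inequality states that $|Q'(0)|\le2q^2\max_{[0,1]}|Q|$ for every polynomial $Q$ of degree at most $q$. By duality and Carathéodory's theorem, there are at most $q+2$ points $t_j\in[0,1]$ and reals $a_j$ with
$$
\sum_j|a_j|\le2q^2,\qquad\sum_ja_jt_j^m=\mathbb 1[m=1]\quad(0\le m\le q).
$$
The signed measure $\sum_ja_je^{t_j}\operatorname{Poi}(t_j)$ is therefore within $4q^2/(q+1)!$ of the point mass at $1$, in $\ell_1$ norm.

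Choose $q=O(\ell\log N)$ such that
$$
\big(1+4q^2/(q+1)!\big)^\ell-1\le N^{-\ell}/4.
$$
Set $\mathcal T=\{t_j\}^\ell$ and $\chi=N^{-\ell}(6q^2)^{-\ell}/4$.

Let $\pi^B_\xi$ be the law of $R_B(w)\xi$ when each word of $w$ is one uniform letter. Take the $\ell$-fold product of the signed measure. This shows that $\pi^B_\xi$ is within $N^{-\ell}/4$ of a fixed combination of the $\nu^B_{\tau,\xi}$, whose coefficients have absolute sum at most $(6q^2)^\ell$.

By (4), corresponding atoms of $\pi^B_\xi$ and $\pi^{B'}_\xi$ differ by at most $\frac34N^{-\ell}$. They are multiples of $N^{-\ell}$, so they are equal.

Let $\Xi$ consist of $(\ell+1)N^\ell$ distinct vectors $(1,t,\dots,t^\ell)$. Any $\ell+1$ of them are linearly independent. Fix $w$. Each $\xi\in\Xi$ has some $w'$ with $R_B(w)\xi=R_{B'}(w')\xi$. One $w'$ serves $\ell+1$ vectors, so $R_B(w)=R_{B'}(w')$.

By symmetry, $B$ and $B'$ have the same set of simple response matrices of length $\ell$. Taking leading submatrices gives the same conclusion for shorter lengths. The smallest $(2,1)$ entry in this set is $B_{oo}$, so $B_{oo}=B'_{oo}$. Apply Proposition 1 in both directions. ∎

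### B.2 Decoding

**Lemma 5.** *Let $\mathfrak B,\zeta,\delta$ be as in Theorem 1. There are $M\le N^{O(\ell)}\log(2/\delta)$, a tolerance $\theta>0$, and a decoder with the following property. Draw $M$ independent samples from each $\nu^B_{\tau,\xi}$, for $(\tau,\xi)\in\mathcal T\times\Xi$ and $B\in\mathfrak B$. With probability at least $1-\delta/2$, every perturbation of the samples by at most $\theta$ in sup norm is decoded to within $\zeta$ of $B$.*

*Proof.* We use the Vapnik–Chervonenkis inequality for axis-parallel boxes in $\mathbb R^{\ell+1}$ (Devroye et al., 1996, Theorem 12.5). It bounds the probability that some box has empirical error greater than $t$ by $8(M+1)^{2(\ell+1)}e^{-Mt^2/32}$. So for $M$ of the stated order, with probability at least $1-\delta/2$, all boxes in all experiments have error at most $\chi/2$.

Call a network in $\mathfrak B$ *consistent* if the received points can be moved by at most $\theta$ so that these error bounds hold for its laws. The decoder returns any consistent network, or an arbitrary network if there is none. On the good event, $B$ is consistent.

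We claim that, for small $\theta$, any two networks consistent with the same data are within $\zeta$. Otherwise, take counterexamples with $\theta\to0$. Along a subsequence, the two networks converge to non-isomorphic $B,B'\in\mathfrak B$, and each of the finitely many data points converges or tends to infinity.

For each $(\tau,\xi)$, both adjusted empirical measures then have the same vague limit $\pi$. The model laws converge weakly, since $R_B(\omega)$ is continuous in $B$.

Shrink to a point $z$ through cubes whose boundaries are null for all three limit measures. We obtain $|\nu^B_{\tau,\xi}(\{z\})-\pi(\{z\})|\le\chi/2$, and likewise for $B'$. Thus (4) holds. By Lemma 4, this contradicts the assumption that $\mathfrak B$ is $k$-determined. ∎

### B.3 Proof of Theorem 1

Work in the first coordinate. For each $(\tau,\xi)$, agent $o$ runs $M$ successive trials. In a trial it wakes $\ell+1$ times, with gaps $\tau_a/N$, and chooses $\eta_o$ so that its $a$-th perturbation in (2) is $U\xi_a$. It records its resulting values divided by $U$. The schedules in different trials are independent, because the other clocks are Poisson.

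An update by a row of $A$ is nonexpansive in sup norm. The recorded vector therefore differs from $R_B(\omega)\xi$ by at most
$$
\frac1U\Big(\|\Theta(\text{start of trial})\|_\infty+\sum_{\text{other updates in the trial}}|e_i|\Big).\tag{5}
$$
Each term $|e_i|$ has conditional mean at most $2K$. So the expectation of the bracket is bounded in terms of $K,N,\ell,\Xi$ and the earlier trials' amplitudes. This bound does not involve the current $U$.

Choose the amplitudes successively, large enough that Markov's inequality and a union bound make all errors at most $\theta$ with probability at least $1-\delta/2$. Then apply Lemma 5. The duration is at most $M|\mathcal T||\Xi|\ell/N\le N^{O(k^3)}\log(2/\delta)$. ∎

### B.4 Proof of Corollary 1

Both classes are compact. The first is $N$-determined. We show that the second is $k$-determined for $k=\min\{r+4,N\}$. The case $n=2$ is immediate.

For $n\ge3$, name the edges by their weights. Any agent, together with up to three incident edges and a shortest path to $o$, lies in a piece with at most $k$ agents. A set of edges has a common endpoint exactly when each subset of size at most three does.

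The profile therefore determines the maximal such sets. These correspond to the agents of degree at least two. An edge in only one maximal set ends in a leaf. The same pieces give the diagonal entries and locate $o$. ∎

### B.5 Proof of Theorem 2

Work in the first coordinate, and put $m_i(t)=\mathbb E|\Theta_i(t)|$. Then $\dot m\le(A-I)m+c\mathbf 1$ for a constant $c$. Since all $\lambda_i>0$, the row sums of $A$ are below one. Hence $\sup_t\mathbb E\|\Theta(t)\|_\infty<\infty$.

The agent proceeds in stages $l=2,3,\dots$. Stage $l$ uses Lemma 5 for the class of Corollary 1(i), with
$$
N=k=l,\qquad b=1/l,\qquad\zeta=1/(2l),\qquad\delta=2^{-l}.
$$
For large $l$, this class contains $B$. Also $l$ then bounds the supremum above, $\mu L_0$ and all $\mu s_i(t)$. We analyze such a stage.

Cut time into windows of length $2\ell+1$. A window *matches* $(\tau,\xi)$ if:

- agent $o$ wakes exactly $\ell+1$ times in it, with gaps within $\varepsilon$ of $\tau_a/N$;
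- its noise terms $-\alpha_o\mu c_o\eta_o$ are within $1$ of $U\xi_a$.

Matches occur independently, with a probability $\varpi>0$ known to $o$. A match is independent of the state at the start of its window and of the other clocks.

Assign $\lceil M'/\varpi\rceil$ fresh windows to each $(\tau,\xi)$, and use the first $M$ matches as trials. Choose the parameters in the following order.

1. Take $M'$ large enough that every experiment has $M$ matches, except with total probability $\delta/6$. By Chebyshev's inequality, $M'$ need not depend on $\varpi$.
2. Take $\varepsilon$ small. Each trial's schedule can be coupled with one having the exact gaps, with failure probability at most $N\ell\varepsilon$. Make the total at most $\delta/6$.
3. Take $U$ large. Bound (5) holds with the state at the start of the window, all other updates in the window, and an extra $(\ell+1)(1+l)$ in the bracket. Given a match, the bracket has mean bounded independently of $U$. Each experiment has at most $M'+1$ matches in expectation. So the probability that any matching window has error above $\theta$ is $O(1/U)$. Make it at most $\delta/6$.

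By Lemma 5, every sufficiently late stage fails with probability at most $2^{-l}$. The Borel–Cantelli lemma concludes the proof. ∎

### B.6 Proof of Corollary 2

The wake-ups of $o$ are almost surely the jumps of $x_o$. Every update preserves $\mathcal N(0,G)$, where $G=(I-B)^{-1}$.

Let $X_0$ be the value of $x_o$ before its first wake-up, and $X_a$ its value after the $a$-th. Given the schedule, $(X_0,\dots,X_{\ell+1})$ is centered Gaussian with some covariance $\Sigma(\omega)$.

Let $\Pi_i$ be the matrix of the noise-free update of $i$. Since $BG=G-I$,
$$
\Pi_iG\mathbf 1_o=G\mathbf 1_o\quad(i\ne o),\qquad\Pi_oG\mathbf 1_o=G\mathbf 1_o-\mathbf 1_o.
$$
For $1\le a\le b$, let $\Pi$ be the product of the updates after the $a$-th wake-up, through the $b$-th. Then
$$
\Sigma_{ba}-\Sigma_{b,a-1}=\mathbf 1_o^\top\Pi\,\mathbf 1_o=R_B(\omega)_{ba}.
$$
So $\Sigma(\omega)$ determines $R_B(\omega)$.

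Suppose $B$ and $B'$ give the same trajectory law. Given the gaps, the characteristic function of $\xi^\top X$ is $\mathbb E\exp(-t^2\xi^\top\Sigma\xi/2)$. By uniqueness of Laplace transforms, it determines the law of $\xi^\top\Sigma\xi$.

Only countably many covariances occur in the two models, so some $\xi$ separates them all. The laws of $\Sigma$, and hence of $R$, therefore coincide for almost all gap lengths. By continuity of Poisson probabilities, they coincide for all gap lengths. Apply Lemma 4 with $k=N$ at least the size of both networks. ∎

## C Proofs of the Impossibility Results

### C.1 Proof of Proposition 2

Let $\Gamma$ be an $m$-regular graph on $4m$ agents. Add a hub adjacent to all of them, and attach $o$ to the hub. Use unit weights, common parameters, and constant gradients $g_i$.

Let $\alpha$ and $\gamma$ be the common values of $\alpha_i$ and $A_{ii}$ on $\Gamma$. Under simultaneous updates, $Z=\sum_{i\in\Gamma}\Theta_i$ evolves as
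$$
Z\leftarrow\Big(\gamma+\frac{\alpha m}{m+1}\Big)Z+\frac{4m\alpha}{m+1}\Theta_{\rm hub}+\sum_{i\in\Gamma}e_i.
$$
The hub depends on $\Gamma$ only through $Z$. With the same noise and initialization, every $\Gamma$ thus gives the same view.

For $X\in\{0,1\}^{m\times m}$ and $J$ the all-ones matrix, the biadjacency matrix
$$
\begin{pmatrix}X&J-X\\J-X&X\end{pmatrix}
$$
defines such a graph. This gives $2^{m^2}$ labeled graphs, and each isomorphism class contains at most $(4m)!$ of them. ∎

### C.2 Proof of Proposition 3

Let $K=\max\{U,\sigma/(1-\rho)\}$. Alongside the first instance $\Theta$, run a shadow $\Theta'$. It equals $\Theta$ on $\{o\}\cup\mathcal N_o$. Elsewhere it updates by $A'$, with the same clocks and noise. Since $\rho K+\sigma\le K$, every coordinate of either process has expected absolute value at most $K$.

Put $m_i=\mathbb E|\Theta_i-\Theta'_i|\le2K$, and let $d_i$ be the distance from $o$ to $i$. We have $m_i=0$ for $d_i\le1$, and
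$$
\dot m_i\le-m_i+\sum_jA_{ij}m_j\qquad\text{for }2\le d_i\le r.
$$
The function $2K\rho^{\max\{r+1-d_i,0\}}$ is a stationary supersolution, so it bounds $m_i$ at all times.

Now couple the two instances, sharing the clocks, the randomness of $o$, and the noise outside $\mathcal N_o$. At each update of a neighbor of $o$, couple the two messages maximally. Until a coupling fails, the second instance equals the shadow and the views coincide.

Laplace laws of scale $\sigma$ whose centers differ by $a$ have total variation distance at most $|a|/(2\sigma)$. The probability of a failure by time $T$ is therefore at most
$$
\sum_{j\in\mathcal N_o}\int_0^T\frac{\sum_iA_{ji}m_i(t)}{2\sigma}\,dt\le\frac{|\mathcal N_o|\,TK\rho^r}{\sigma}.\qquad∎
$$
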